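\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\nid{\noindent}
\def\bp{{\bf p}}
\def\bu{{\bf u}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bX{{\bf X}}
\def\bY{{\bf Y}}
\def\one{{\bf 1}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\cF{{\cal F}}
\def\cB{{\cal B}}
\def\cO{{\cal O}}
\def\EPV{{\rm EPV}}
\def\done{\hfill$\square$\vskip6pt}
\def\head#1{\vskip8pt\nid{\bf #1}}

\begin{document}

\title{Pure Significance Tests for Large Multinomial Tables: the Extremality of Equal Cell Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\nid Perlman (2024) conjectured that the expected $p$-value of the multinomial {\it pure significance test} under the uniform alternative is largest when the cell probabilities are equal, for single and for repeated observations. Consider $r$ observations with $k\ge3$ cells and $n$ trials each, where $N=rn$ is large and $n/k\ge N^\varepsilon$. We prove that equal probabilities uniquely maximize the expected mid-$p$-value, equivalently the guesswork of the table, as soon as $rk$ exceeds a fixed power of $\log N$. For one observation this allows $n$ as large as $\exp(k^c)$. For the ordinary $p$-value we prove the conjecture in this range when $k$ is at most a certain power of $\log N$, and for larger $k$ apart from a null set of hypotheses lying superpolynomially close to the equiprobable one. When the counts are independent, so that the sample sizes are random, the conjectured inequality holds without exception for every $k\ge2$, every $r\ge1$, and all large mean counts.
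\end{abstract}

\head{1. The expected $p$-value of a pure significance test.}

\nid Let $\cS$ be the set of $k$-vectors of nonnegative integers with sum $n$, and let $f_\bp$ be the multinomial probability mass function (pmf) on $\cS$ with cell probabilities $\bp$. A sample of $r$ independent observations is an $r\times k$ table $\bx\in\cS^r$, whose pmf is again written $f_\bp$. The {\it pure significance test} (PST) of $f_\bp$ assigns to an observed table $\by$ the $p$-value $\P_\bp[f_\bp(\bX)\le f_\bp(\by)]$. Perlman (2024), cited below as [P], viewed the PST as the likelihood ratio test against the uniform distribution on $\cS^r$. He measured its sensitivity by the expected $p$-value (EPV) under that alternative (cf.\ Sackrowitz and Samuel-Cahn (1999)). Put
\begin{equation*}
M(\bp)=\sum_{\bx,\by}\min\{f_\bp(\bx),f_\bp(\by)\},\qquad
T(\bp)=\sum_{\bx,\by:\,f_\bp(\bx)=f_\bp(\by)}f_\bp(\bx).
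\end{equation*}
Then $\EPV(\bp)=[M(\bp)+T(\bp)]/(2|\cS|^r)$. Let $\bu=(\frac1k,\dots,\frac1k)$ be the equal-cell-probability (ecp) vector. Conjecture 3.3 of [P], extended to $r>1$ in Section 8 there, is that
\begin{equation}\label{conj}
\EPV(\bp)<\EPV(\bu)\qquad\text{for all }\bp\ne\bu .
\end{equation}
If ties receive half weight (the mid-$p$-value) or are broken at random, the expected $p$-value is $M(\bp)/(2|\cS|^r)$ and the statement becomes
\begin{equation}\label{mid}
M(\bp)<M(\bu)\qquad\text{for all }\bp\ne\bu .
\end{equation}
For $k=2$, $r=1$, this is Conjecture 7.4 of [P] on the ordered binomial distribution. In general $(M+1)/2$ is the expected rank of the outcome when outcomes are listed by decreasing probability, the {\it guesswork} of Massey (1994) and Arikan (1996).

The analogue of \eqref{mid} for Shannon entropy is due to Mateev (1978) and Shepp and Olkin (1981). Wang (2026) treats R\'enyi entropies of order below one for Bernoulli sums, and Resin (2023) discusses the computation and power of the multinomial PST. These results do not determine the maximizer of $M$, which depends on the exact order of the probabilities. Majorization is not available either: for $k=n=2$, $r=1$, the largest probability drops from $\frac12$ to $\frac49$ as $\bp$ moves from $\bu$ to $(\frac23,\frac13)$. In this example a tie even violates \eqref{conj}, the EPV rising from $\frac{18}{27}$ to $\frac{19}{27}$, so some condition on the size of the problem is needed.

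The normal approximation makes the EPV proportional to $(\prod p_j)^{r/2}$, which settles each {\it fixed} $\bp$ as $n\to\infty$. But \eqref{conj} and \eqref{mid} concern all $\bp$ at once. Near $\bu$ the predicted difference has relative size about $|\bp-\bu|^2$, which can be smaller than any error term, and it must be compared with lattice effects at arbitrarily fine scales.

Our main result, Theorem 5.1, makes this comparison. Let $N=rn$ be large, $n/k\ge N^\varepsilon$ and $k\ge3$. {\it Then \eqref{mid} holds whenever $rk$ exceeds a fixed power of $\log N$.} For a single observation this covers $k^{1+\varepsilon}\le n\le\exp(k^{1/150})$. The theorem also gives \eqref{conj} for $k\le(\log N)^{150}$ and $r\ge(k\log N)^{150}$, and gives it for almost every $\bp$ when $k$ is larger.

Section 2 expresses $M$ and $T$ as mean squares of an exponential sum. Section 3 deduces the version of \eqref{conj} with random sample sizes, for every $k$ and $r$ (Theorem 3.2). Section 4 proves both inequalities for $|\bp-\bu|\ge N^{-B}$ once $k$ exceeds a constant, with no upper bound on $n$ (Theorem 4.3). Section 5 treats the remaining neighborhood of $\bu$ and lists the cases left open. The supporting estimates are proved in Appendix 1 and the key lemma in Appendix 2.

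\head{2. A Fourier representation.}

\nid Throughout, $s=\frac12+it$ unless stated otherwise, $|\cdot|$ applied to a vector is the Euclidean norm, and $c,C$ are positive constants that may change from line to line. Define
\begin{equation*}
Z_\bp(t)=\sum_{\bx\in\cS}f_\bp(\bx)^{s},\qquad
\kappa(t)=\frac1{2\pi(\frac14+t^2)},\qquad
\|A\|_{(V)}^2=\int_{-V}^V|A|^2\kappa\,dt .
\end{equation*}

\head{Proposition 2.1.}
\begin{equation*}
M(\bp)=\int_{-\infty}^\infty|Z_\bp|^{2r}\kappa\,dt,\qquad
T(\bp)=\lim_{U\to\infty}\frac1{2U}\int_{-U}^U|Z_\bp|^{2r}dt .
\end{equation*}

\nid{\bf Proof.} Expand $|Z_\bp|^{2r}$ as a sum over pairs of tables and integrate termwise. For the first formula use $\int e^{itx}\kappa(t)dt=e^{-|x|/2}$ and $\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}$.\done

Cauchy-weighted mean squares are familiar in number theory; see, e.g., Lifshits and Weber (2009). So is part (i) of the next lemma, the majorant principle of Montgomery (1994, Ch.\ 7).

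\head{Lemma 2.2.} For finitely many $a_x\ge0$ and real $h_x$, let
\begin{equation*}
A(t)=\sum a_xe^{ith_x},\quad A_b(t)=\sum b_xa_xe^{ith_x},\quad
R(U)=\sum_{|h_x-h_y|\le1/U}a_xa_y .
\end{equation*}
(i) If $|b_x|\le1$ and $J$ is any interval of length $2U$, then
\begin{equation*}
\int_J|A_b|^2dt\le CU R(U)\le C'\int_{-U}^U|A|^2dt .
\end{equation*}
(ii) If $|b_x|\le1$ then $\|A_b\|_{(\infty)}\le C\|A\|_{(1)}$. Also $\int_{|t|>U}|A|^2\kappa\,dt\le CU^{-1}\|A\|_{(1)}^2$ for $U\ge1$.

\nid(iii) If $V\ge1$ and $b_x=b_x(t)$ satisfies $|b_x|+|b_x'|\le1$ on $[-V,V]$, then $\|A_b\|_{(V)}\le CV\|A\|_{(1)}$.
\vskip2pt

\nid{\bf Proof.} If $J$ has center $t_0$, majorize $1_J$ by $2(\sin v/v)^2$ with $v=(t-t_0)/(2U)$. The Fourier transform of this function is $O(U)$ and vanishes off $[-1/U,1/U]$. Next minorize $1_{[-U,U]}$ by $(1-|t|/U)_+$, whose transform is nonnegative and at least $cU$ on $[-1/U,1/U]$. This proves (i). Summing (i) over intervals of length 2 gives (ii). For (iii), write $b_x(t)=b_x(0)+\int_0^tb_x'$ and apply Minkowski's inequality and (ii).\done

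Write $M_V(\bp)=\|Z_\bp^r\|^2_{(V)}$. If $f_{(1)}\ge f_{(2)}\ge\cdots$ are the ordered probabilities, then $M=\sum(2i-1)f_{(i)}$. The Cauchy--Schwarz inequality, applied as in Arikan (1996), and Lemma 2.2(ii) give
\begin{equation}\label{arikan}
\frac{Z_\bp(0)^{2r}}{1+rn\log k}\le M(\bp)\le CM_1(\bp).
\end{equation}
The same bounds hold when the rows have different cell probabilities.

\head{3. Random sample sizes.}

\nid Suppose that the entries $X_{ij}$ are independent. Under the null hypothesis they are Poisson with means proportional to $p_j$, and under the alternative they are geometric with pmf $(1-\rho)\rho^y$. Given the row totals ${\bf n}=(n_1,\dots,n_r)$, the rows are multinomial in the first case and uniform in the second, so the conditional problem is that of [P]. Under the alternative, the conditional PST has expected $p$-value $(1-\rho)^{rk}F_\bp(\rho)$, where
\begin{equation*}
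F_\bp(\rho)=\tfrac12\sum_{\bf n}\rho^{n_1+\cdots+n_r}[M_{\bf n}(\bp)+T_{\bf n}(\bp)] .
\end{equation*}

\head{Proposition 3.1.} Let $0<\rho<1$. If $a_j>0$, $\sum a_j=k$, and $x_j:=kp_j\rho/a_j<1$ for all $j$, then
\begin{equation*}
F_\bp(\rho)\le\prod_{j=1}^k\big[a_j^{-r}F_\bu(x_j)\big]^{1/k}.
\end{equation*}

\nid{\bf Proof.} Write $Z_{n,\bp}$ to show the number of trials, and let $g(z)=\sum_yz^y/(y!)^s$. Then $\prod_jg(zp_j^s)=\sum_nz^nZ_{n,\bp}(t)/(n!)^s$. By Parseval's identity,
\begin{equation*}
K_\bp(\lambda):=\sum_n\frac{\lambda^n}{n!}|Z_{n,\bp}(t)|^2
\end{equation*}
is the average of $\prod_j|g(zp_j^s)|^2$ over the circle $|z|^2=\lambda$. By rotation invariance, the average of $|g(zp_j^s)|^{2k}$ over that circle is $K_\bu(kp_j\lambda)$. H\"older's inequality therefore gives $K_\bp(\lambda)\le\prod_jK_\bu(kp_j\lambda)^{1/k}$. Since $e^{-y}=\prod_je^{-a_jy/k}$, a second application gives
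\begin{equation*}
G_\bp(\rho,t):=\sum_n\rho^n|Z_{n,\bp}(t)|^2=\int_0^\infty e^{-y}K_\bp(\rho y)\,dy
\le\prod_j\big[a_j^{-1}G_\bu(x_j,t)\big]^{1/k}.
\end{equation*}
These series converge uniformly in $t$. By the proof of Proposition 2.1, $2F_\bp(\rho)$ is the $\kappa$-integral of $G_\bp(\rho,\cdot)^r$ plus its mean value. This is a positive linear functional of $G_\bp^r$, so a third application of H\"older's inequality finishes the proof.\done

\head{Theorem 3.2.} For every $k\ge2$ and $r\ge1$ there is $\rho_0<1$ such that $F_\bp(\rho)<F_\bu(\rho)$ for all $\rho\in[\rho_0,1)$ and all $\bp\ne\bu$.
\vskip2pt

\nid{\bf Proof.} By Stirling's formula, $|Z_{n,\bu}(t)|^2\sim c\,n^{(k-1)/2}|s|^{-(k-1)}$ for each fixed $t$. Also $|Z_{n,\bu}(t)|\le Z_{n,\bu}(0)$. Hence $M_{\bf n}(\bu)$ and $T_{\bf n}(\bu)$, divided by $\prod(1+n_i)^{(k-1)/2}$, are bounded. As $\min n_i\to\infty$, the first ratio has a positive limit by dominated convergence. By Lemma 2.2(i), the upper limit of the second is at most $CU^{-1}\int_{-U}^U|s|^{-r(k-1)}dt$ for every $U$, so it is zero. Thus
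\begin{equation*}
F_\bu(x)\sim c(1-x)^{-ra}\quad(x\uparrow1),\qquad a=(k+1)/2>1 .
\end{equation*}
This relation may be differentiated twice, because all derivatives of $F_\bu$ are monotone. So the decreasing function $\psi=F_\bu^{-1/r}$ is strictly convex on some interval $[\rho_1,1)$, and $\psi,\psi'\to0$ at 1.

For $\rho$ near 1, the tangent to $\psi$ at $\rho$ stays below $\psi(\rho_1)$ on $[0,\rho_1]$. With $\nu=-\rho\psi'(\rho)/\psi(\rho)\sim a/(1-\rho)$, it follows that
\begin{equation*}
\psi(x)>\psi(\rho)(1+\nu-\nu x/\rho),\qquad 0\le x<1,\ x\ne\rho .
\end{equation*}
Take $a_j=(1+\nu kp_j)/(1+\nu)$. Then $x_j<\rho(1+1/\nu)<1$ and $a_j\psi(x_j)\ge\psi(\rho)$, strictly if $kp_j\ne1$. Now apply Proposition 3.1.\done

\head{4. Fixed sample sizes: away from the ecp case.}

\nid From now on $N=rn$, $m=n/k$ and $\Lambda=\log N$. We fix $\varepsilon>0$ and assume that
\begin{equation}\label{dense}
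m\ge N^\varepsilon\quad\text{and $N$ is sufficiently large.}
\end{equation}
Constants, and the lower bound on $N$, may depend on $\varepsilon$ and on any fixed exponents, but not on $k,r,n,\bp,t$. A quantity is {\it negligible} if it is $O(N^{-B})$ for every fixed $B$. Call $\bp$ {\it interior} if $np_j\ge\sqrt m$ for all $j$. The next two lemmas are proved in Appendix 1.

\head{Lemma 4.1.} If $\bp$ is interior and $1\le V\le m^{1/50}$, then
\begin{equation*}
M_V(\bp)\le M_V(\bu)\prod\nolimits_j(kp_j)^{r/4}.
\end{equation*}
If $\bp$ is not interior, then $M(\bp)=o(M(\bu))$.

\head{Lemma 4.2.} Fix $B'$ and let $\bp$ be interior.

\nid(i) If $rk\ge\Lambda^2$, then $|Z_\bp(t)/Z_\bp(0)|^r$ is negligible for $1\le|t|\le N^{B'}$.

\nid(ii) If $k\ge k_0(\varepsilon,B')$, then $|Z_\bp(t)/Z_\bp(0)|\le N^{-B'}$ for $m^{1/50}\le|t|\le N^{B'}$.

\head{Theorem 4.3.} Fix $B>0$. Assume \eqref{dense}, and that either $rk\ge\Lambda^2$ or $k$ exceeds a constant depending only on $\varepsilon$ and $B$. Then
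\begin{equation*}
M(\bp)+T(\bp)<M(\bu)\qquad\text{whenever }|\bp-\bu|\ge N^{-B}.
\end{equation*}
In particular, the inequalities in \eqref{conj} and \eqref{mid} hold for all such $\bp$.
\vskip2pt

\nid{\bf Proof.} Since $T\le M$, Lemma 4.1 disposes of non-interior $\bp$. For interior $\bp$ take $B'=2B+3$, $V=m^{1/50}$ and $U=N^{B'}$. By \eqref{arikan}, $Z_\bp(0)^{2r}\le CN^2M_V(\bp)$. Lemmas 4.2 and 2.2 then show that both $M(\bp)-M_V(\bp)$ and
\begin{equation*}
T(\bp)\le CU^{-1}\int_{-U}^U|Z_\bp|^{2r}dt
\end{equation*}
are at most $CN^{2-B'}M_V(\bp)$. Pinsker's inequality gives $\prod(kp_j)\le e^{-|\bp-\bu|^2}$. By Lemma 4.1,
\begin{equation*}
M(\bp)+T(\bp)\le(1+CN^{-2B-1})\exp(-N^{-2B}/4)\,M(\bu)<M(\bu).\tag*{$\square$}
\end{equation*}

\head{5. Fixed sample sizes: all null hypotheses.}

\nid Say that $\bp$ has an {\it accidental tie} if $f_\bp(\bx)=f_\bp(\by)$ for two tables with $f_\bu(\bx)\ne f_\bu(\by)$. Such $\bp$ lie on finitely many algebraic hypersurfaces, so they form a Lebesgue null set. We consider tables with many cells per row, or with many rows:
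\begin{equation*}
{\rm(C)}\quad k\ge\Lambda^{150};\qquad\qquad
{\rm(R)}\quad 3\le k\le\Lambda^{150}\ \text{ and }\ r\ge(k\Lambda)^{150}.
\end{equation*}
One of these holds whenever $k\ge3$ and $rk$ exceeds a fixed power of $\Lambda$. No attempt has been made to optimize the exponents.

\head{Theorem 5.1.} Let $n/k\ge N^\varepsilon$ and $N\ge N_0(\varepsilon)$, assume (C) or (R), and let $\bp\ne\bu$.

\nid(i) $M(\bp)<M(\bu)$.

\nid(ii) Under (R), $\EPV(\bp)<\EPV(\bu)$.

\nid(iii) Under (C), $\EPV(\bp)<\EPV(\bu)$, except possibly when $\bp$ both has an accidental tie and satisfies $|\bp-\bu|<N^{-12}$.
\vskip6pt

By Theorem 4.3, the exponent 12 can be replaced by any constant at the cost of increasing $N_0$. By the same theorem, we may assume in the proof that $|\bp-\bu|<N^{-12}$. Put
\begin{equation*}
\theta_j=\log p_j-\frac1k\sum_l\log p_l,\qquad \vartheta=|\theta|\in(0,N^{-10}].
\end{equation*}
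Let $h=\log f_\bu$ and $\ell(\bx)=\theta\cdot\bx_+$, where $\bx_+$ is the vector of column totals. Then $|\ell|\le N\vartheta$, and $f_\bp=e^{h+\ell-\Delta}$ for a constant $\Delta\in[0,N\vartheta^2]$.

In this section $\P$ and $\E$ refer to independent tables $\bX,\bY$ with pmf proportional to $\sqrt{f_\bu}$. Set
\begin{equation*}
H=h(\bX)-h(\bY),\qquad D=\ell(\bX)-\ell(\bY),\qquad R(U)=\P[\,|H|\le1/U].
\end{equation*}
Let $\cO$ record the orbits of $\bX$ and $\bY$ under separate permutations of the entries of each row. Given $\cO$, $H$ is constant, while $\ell(\bX)$ and $\ell(\bY)$ have mean zero.

The frequencies that matter now have size $1/\vartheta$, and we have no useful estimate of $Z_\bp$ there. The next lemma, proved in Appendix 2, replaces such an estimate. At each frequency, either moving away from $\bu$ has the desired effect, or the exponential sum is far smaller than one of a few comparison sums, to which the majorant principle applies.

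\head{Lemma 5.2.} Assume (C) or (R). There exist a function $w:\cS^r\to[0,1]$, constant on orbits, a finite family $\cF$ of functions on $\cS^r$ of modulus at most 1, and a number $\zeta>0$, with the following properties. Both $\E[1-w(\bX)]$ and $\zeta^2|\cF|$ are negligible. Moreover, if
\begin{equation*}
W(t,\beta)=\E\big[w(\bX)e^{ith(\bX)+i\beta\cdot\bX_+}\big],\qquad\beta\in\mathbb R^k,
\end{equation*}
then for every real $t$ at least one of the following holds:
\vskip2pt
\nid(a) $|W(t,\beta)|\le|W(t,0)|$ for all $\beta$;
\vskip2pt
\nid(b) $\sup_\beta|W(t,\beta)|\le\zeta\max_{F\in\cF}|\E[F(\bX)e^{ith(\bX)}]|$.
\vskip6pt

The last lemma, proved in Appendix 1, is needed only for part (ii).

\head{Lemma 5.3.} Under (R), if $\bp$ has an accidental tie then $\P[H+D=0]=o(\P[H=0])$.

\head{Proof of Theorem 5.1.} Let $U_0=N^{10}$. Fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$. We split
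\begin{equation}\label{diff}
\frac{M(\bp)-M(\bu)}{Z_\bu(0)^{2r}}=\int\frac{|Z_\bp|^{2r}-|Z_\bu|^{2r}}{Z_\bu(0)^{2r}}\,\kappa\,dt
\end{equation}
by inserting the three weights $1_{|t|\le1}$, $\chi(t/U_0)1_{|t|>1}$ and $1-\chi(t/U_0)$.
\vskip4pt

{\it Low and middle frequencies.} We have $\prod(kp_j)\le e^{-\vartheta^2/3}$. By Lemma 4.1 and \eqref{arikan}, the first part of \eqref{diff} is at most $-cN^{-2}\vartheta^2$.

For the second part fix $1<|t|\le2U_0$, and let $p_j(y)\propto e^{y\theta_j/\vartheta}$ for $|y|\le1/N$. The function $y\mapsto|Z_{\bp(y)}(t)/Z_\bu(0)|^{2r}$ is negligible by Lemma 4.2(i), and its third derivative is $O(N^C)$. Comparison with second differences shows that its second derivative is negligible. Its first derivative vanishes at 0 by symmetry. Taking $y=\vartheta$, we see that the second part is a negligible multiple of $\vartheta^2$.

It therefore suffices, for (i), to bound the third part above by $CN^{-3}\vartheta^2$.
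\vskip4pt

{\it High frequencies.} Let $g(x)=\int(1-\chi(t/U_0))\kappa(t)e^{itx}dt$. Then $|g|\le C/U_0$. Integration by parts, after splitting the integral at $|t|=1/|x|$ if $|x|<1/U_0$, gives $|g'(x)|\le C\min\{1,1/(U_0|x|)\}$ for $x\ne0$. Since $-t^2\kappa=\kappa/4-1/(2\pi)$, we also have
\begin{equation}\label{kink}
g(x)=-\tfrac12|x|+g_1(x),\qquad|g_1''|\le CU_0 .
\end{equation}
The third part of \eqref{diff} equals $\E[(1+\omega)g(H+D)-g(H)]$, where
\begin{equation*}
1+\omega=e^{(\ell(\bX)+\ell(\bY))/2-\Delta},\qquad|\omega|\le2N\vartheta,\qquad\E[\omega\,|\,\cO]=O(N^2\vartheta^2).
\end{equation*}
Now $|g(H+D)-g(H)|\le CN\vartheta\,(N^{-5}+1_{|H|\le N^{-5}})$, and $R(N^5)\le CN^{-5}$ by Lemmas 2.2(i) and 4.2(i). Hence $\E[\omega g(H+D)]=O(N^{-3}\vartheta^2)$, and it remains to bound
\begin{equation*}
\Gamma:=\E[g(H+D)-g(H)].
\end{equation*}
By \eqref{kink} and Jensen's inequality,
\begin{equation}\label{semi}
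\begin{aligned}
\E[g(H+D)-g(H)\,|\,\cO]&\le-\tfrac12\big(\E[\,|H+D|\;|\,\cO]-|H|\big)+CN^{12}\vartheta^2\\
&\le CN^{12}\vartheta^2 .
\end{aligned}
\end{equation}

Each row $\bx_i$ of $\bX$ or $\bY$ contributes $\vartheta^2|\bx_i-m\one|^2/(k-1)$ to $\E[D^2|\cO]$, and $|D|\le2N\vartheta$. Thus
\begin{equation}\label{spread}
\E[\,|D|\;|\,\cO]\ge\vartheta/(4N^2)
\end{equation}
unless $\bX$ and $\bY$ both equal the constant table $\bx_0$, which exists only if $m$ is an integer. Moving one count in $\bx_0$ multiplies $f_\bu$ by $m/(m+1)$. So the pair $(\bx_0,\bx_0)$ accounts for at most $\frac23$ of $\P[H=0]$, and hence of each $R(U)$. With $U_1=16N^2/\vartheta$, \eqref{semi} and \eqref{spread} give
\begin{equation*}
\Gamma\le-cN^{-2}\vartheta R(U_1)+CN^{12}\vartheta^2 .
\end{equation*}
If $R(U_1)\ge N^{15}\vartheta$, then $\Gamma\le0$ and (i) follows. We may therefore assume that
\begin{equation}\label{few}
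U_1R(U_1)\le16N^{17}.
\end{equation}

By \eqref{semi} and Lemma 5.2, inserting the factor $w(\bX)w(\bY)$ in the definition of $\Gamma$ decreases it by at most a negligible multiple of $\vartheta^2$. The resulting expectation is
\begin{equation}\label{weighted}
\int\big(|W(t,t\theta)|^2-|W(t,0)|^2\big)(1-\chi(t/U_0))\,\kappa(t)\,dt .
\end{equation}
Where (a) holds, the integrand is nonpositive. Elsewhere we use Bernstein's inequality (Boas (1954)): an exponential sum $A$ with frequencies in $[-\sigma,\sigma]$ satisfies
\begin{equation}\label{bern}
|A^{(j)}(x+iy)|\le\sigma^je^{\sigma|y|}\sup\nolimits_{\mathbb R}|A|,\qquad j\ge0 .
\end{equation}
The function $y\mapsto|W(t,y\theta)|^2$ has frequencies bounded by $2N\vartheta$ and derivative zero at 0. So the difference in \eqref{weighted} is at most $\min(1,2N^2\vartheta^2t^2)\sup_\beta|W(t,\beta)|^2$. Apply (b), and then Lemma 2.2(i) on consecutive intervals of length $2U_1$. This bounds \eqref{weighted} by
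\begin{equation*}
C\zeta^2\sum_{F\in\cF}\int\min(N^2\vartheta^2,t^{-2})\,|\E[Fe^{ith}]|^2dt
\le C\zeta^2|\cF|\,N^2\vartheta^2\,U_1R(U_1).
\end{equation*}
By \eqref{few}, this is a negligible multiple of $\vartheta^2$. Part (i) is proved.
\vskip4pt

{\it Ties.} We have $T(\bp)/T(\bu)\le(1+2N^{-9})\,\P[H+D=0]/\P[H=0]$. If $\bp$ has no accidental tie, then by \eqref{spread} and the bound on the pair $(\bx_0,\bx_0)$,
\begin{equation*}
\P[H+D=0]=\P[H=D=0]\le(1-cN^{-3})\,\P[H=0],
\end{equation*}
so $T(\bp)<T(\bu)$. Under (R), Lemma 5.3 gives the same conclusion when there is an accidental tie. Together with (i), this proves (ii) and (iii).\done

\head{Remark 5.4.} These results do not settle \eqref{conj} for all parameter values. For fixed sample sizes, sparse tables and the binomial case lie outside Theorem 5.1, as do the exceptional $\bp$ in part (iii). When $k$ and $r$ are fixed and $n\to\infty$, we have only the averaged inequality of Theorem 3.2 and, for large $k$, the localization in Theorem 4.3.\done

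\vskip10pt
\centerline{\bf Appendix 1}

\head{A Poisson representation.} Let $\xi_1,\dots,\xi_k$ be independent, the pmf of $\xi_j$ being proportional to the square root of the Poisson$(\lambda p_j)$ pmf. Given $\sum\xi_j=n$, their joint pmf is proportional to $\sqrt{f_\bp}$. We claim that for some $\lambda\in[n-k,n]$,
\begin{equation}\label{pois}
\P\big[\textstyle\sum\xi_j=n\big]\ge c/n .
\end{equation}
Let $f_l$ be the multinomial pmf with $l$ trials, let $z_l=\sum\sqrt{f_l}$, and let ${\bf e}_j$ be the $j$th unit vector. Since $f_l(\bx)=\sum p_jf_{l-1}(\bx-{\bf e}_j)$, concavity gives $z_l\ge z_{l-1}$. Inserting $1=\sum x_j/l$ in the sum for $z_l$ gives
\begin{equation*}
z_l=\sum_\by\sqrt{f_{l-1}(\by)}\sum_j\sqrt{p_j(y_j+1)/l}\le z_{l-1}\sqrt{(l+k-1)/l}.
\end{equation*}
The pmf of $\sum\xi_j$ is log-concave, being a convolution of log-concave pmfs, and its successive ratios are $\sqrt{\lambda/l}\;z_l/z_{l-1}$. The choice $\lambda=n(z_{n-1}/z_n)^2$ lies in $[n-k,n]$ and makes $n$ a mode. The ratios are below $0.6$ for $l>4n$, and \eqref{pois} follows.

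Poisson tail bounds and \eqref{pois} have two consequences for a row with pmf proportional to $\sqrt{f_\bp}$. First, if $p_1\le p_2$ and $np_2\ge\sqrt m$, then outside an event of negligible probability
\begin{equation}\label{J}
J:=X_1+X_2\ge n(p_1+p_2)/4 .
\end{equation}
Second, if $\bp=\bu$, then outside such an event all entries lie in
\begin{equation*}
I=\{y\in\mathbb Z:|y-m|\le\sqrt m\,\Lambda\}.
\end{equation*}
If moreover $k\le\Lambda^{150}$, Stirling's formula shows that a row $\bx\in\cS\cap I^k$ has probability
\begin{equation}\label{llt}
(1+O(m^{-1/3}))\sqrt k\,(4\pi m)^{-(k-1)/2}\exp\{-|\bx-m\one|^2/(4m)\}.
\end{equation}

\head{A binomial estimate.} Let $b(y)$ be the Binomial$(j,a)$ pmf, extended to real $y$ by the gamma function. Assume $a\le\frac12$, and put $v=ja(1-a)$ and $B_j(a,s)=\sum_{y=0}^jb(y)^s$. For large $v$, and complex $s$ with $\frac14\le{\rm Re}\,s\le\frac34$ and $|s|\le v^{1/20}$, we claim that
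\begin{equation}\label{bin}
\begin{gathered}
B_j(a,s)=(2\pi v)^{(1-s)/2}s^{-1/2}(1+E_1),\\
(a\partial_a)^lE_1=O(v^{-1/4})\quad(l=0,1,2).
\end{gathered}
\end{equation}
Insert the cutoff $\chi((y-ja)/v^{0.6})$ in the sum. On its support, each $y$-derivative of the summand gains a factor $O(v^{-0.35})$. By Poisson summation and binomial tail bounds, $B_j$ differs from the corresponding integral by less than any power of $1/v$. The same is true after applying $(a\partial_a)^l$. In the integral put $y=ja+z\sqrt v$. Stirling's formula gives
\begin{equation*}
b(y)=(2\pi v)^{-1/2}e^{-z^2/2+E_2},\qquad(a\partial_a)^lE_2=O(v^{-1/2}(1+|z|)^3)
\end{equation*}
at fixed $z$. Integration yields \eqref{bin}, with error $O(|s|^{3/2}v^{-1/2})$.

Since $\partial_aE_1=0$ at $a=\frac12$ by symmetry, \eqref{bin} implies
\begin{equation}\label{logder}
\partial_a\log B_j(a,s)=\lambda_a\Big[\frac{1-s}2+O(v^{-1/4})\Big],\qquad\lambda_a:=\frac{1-2a}{a(1-a)}.
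\end{equation}
On the line $s=\frac12+it$, $|t|\le v^{1/20}-1$, Cauchy's estimate shows that the $t$-derivative of the error term is also $O(v^{-1/4})$.

\head{Proof of Lemma 4.1.} Let $p_1\le1/k\le p_2$, and vary $a=p_1/(p_1+p_2)$ with $p_1+p_2$ fixed. Grouping terms by the value of $J$ gives $Z_\bp(t)=\sum_jc_j(t)B_j(a,s)$, where $c_j$ does not depend on $a$ and $|c_j(t)|\le c_j(0)$.

Suppose that $\bp$ is interior and $|t|\le V$. For $j$ as in \eqref{J} we have $v\ge\sqrt m/8$, so \eqref{logder} applies. For the other $j$ use $|\partial_aB_j(a,s)|\le N^C\lambda_aB_j(a,\frac12)$. This bound is immediate if $1-2a\ge1/N$. Otherwise it follows by bounding the second derivative, since the first vanishes at $a=\frac12$. Hence
\begin{equation*}
\lambda_a^{-1}\partial_aZ_\bp(t)=\frac{1-s}2Z_\bp(t)+\sum_\bx b_\bx(t)f_\bp(\bx)^s+(\text{negligible})\cdot Z_\bp(0),
\end{equation*}
where $|b_\bx|+|b_\bx'|=O(m^{-1/8})$. Multiply by $Z_\bp^{r-1}$ and use Lemma 2.2(iii) and \eqref{arikan}. Because $Vm^{-1/8}\to0$ and ${\rm Re}\,(1-s)/2=\frac14$, we obtain
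\begin{equation*}
\partial_a\log M_V(\bp)=r\lambda_a(\tfrac12+o(1))\ge\tfrac r4\,\partial_a\log(p_1p_2).
\end{equation*}
Increase $a$ until $p_1$ or $p_2$ reaches $1/k$. At most $k-1$ such transfers lead to $\bu$ through interior vectors, which proves the first assertion.

Now let $np_1<\sqrt m$, so that $a\le m^{-1/2}$. Obtain $\bp'$ by replacing $p_1$ and $p_2$ by their average. For $\frac14\le\sigma\le\frac34$ we have $B_j(a,\sigma)\le C(1+ja)^{(1-\sigma)/2}$, by \eqref{bin} if $ja$ is large and by $b(y)\le(ja)^y/y!$ otherwise. So for $j\ge m/4$ and $|t|\le1$, the ratio $B_j(a,s)/B_j(\frac12,s)$ and its $t$-derivative are $O(m^{-1/16})$. By \eqref{J} for $\bp'$ and the bounds $1\le B_j(\cdot,\frac12)\le\sqrt{j+1}$, the smaller $j$ contribute a negligible multiple of $Z_{\bp'}(0)$ to $Z_\bp(t)$. Lemma 2.2(iii) and \eqref{arikan} now give
\begin{equation*}
\|Z_\bp^{l+1}Z_{\bp'}^{r-l-1}\|_{(1)}\le Cm^{-1/16}\|Z_\bp^{l}Z_{\bp'}^{r-l}\|_{(1)},\qquad0\le l<r .
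\end{equation*}
Thus $M_1(\bp)\le Cm^{-1/8}M_1(\bp')$, and $\bp'$ has one small cell fewer than $\bp$. Repeat until an interior vector is reached, then use the first assertion and \eqref{arikan}.\done

\head{Proof of Lemma 4.2.} (i) Form $\lfloor k/2\rfloor$ disjoint pairs of cells and condition on their totals. By \eqref{J} it suffices to show that $|B_j(a,s)|\le(1-c)B_j(a,\frac12)$ when $v\ge\sqrt m/8$. Indeed, $|Z_\bp(t)|/Z_\bp(0)$ then exceeds $(1-c)^{\lfloor k/2\rfloor}$ by at most a negligible amount, and its $r$th power is negligible.

For even $l\ge2$ and $|y-ja|\le v^{2/3}$, the derivative $-(\log b)^{(l)}(y)$ lies between $c_lv^{1-l}$ and $C_lv^{1-l}$. Take the least such $l$ with $C_l|t|\le v^{l-1}$; it is bounded in terms of $\varepsilon$ and $B'$. Let $d=\lfloor(v^{l-1}/(C_l|t|))^{1/l}\rfloor$. Then $1\le d\le C\sqrt v$, and the $l$th difference of $t\log b$ with step $d$ has modulus in $[c,1]$.

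Consequently, for any real $\alpha$ and any integer $y$ with $|y-ja|\le\sqrt v$, we have $\cos(t\log b-\alpha)\le1-c$ at one or more of the points $y,y+d,\dots,y+ld$. This gives at least $c\sqrt v$ distinct points, each carrying a fraction at least $c/\sqrt v$ of $B_j(a,\frac12)$. Take $\alpha=\arg B_j(a,s)$.

(ii) By \eqref{pois} and Fourier inversion,
\begin{equation*}
|Z_\bp(t)|/Z_\bp(0)\le Cn\prod_j\sup_\alpha\big|\E\exp(i\alpha\xi_j-it\log\xi_j!)\big| .
\end{equation*}
It suffices to bound each factor by $N^{-c}$. Put $\nu=\lambda p_j\ge\sqrt m/2$. Partial summation reduces this to a power saving over $\sqrt\nu$ in the unweighted sums over subintervals of $|y-\nu|\le\sqrt\nu\log\nu$. There the $l$th derivative of the phase has exact order $\mu_l=|t|\nu^{1-l}$ for $l\ge2$. Van der Corput's estimate (Titchmarsh (1986), Theorems 5.9 and 5.13) bounds such a sum of length $Q$ by
\begin{equation*}
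C_l\big(Q\mu_l^{1/(2^l-2)}+Q^{1-2^{2-l}}\mu_l^{-1/(2^l-2)}\big).
\end{equation*}
If $|t|\le\nu^{3/4}$, take $l=2$ and use $|t|\ge m^{1/50}$. Otherwise choose $l\ge3$ with $\nu^{-5/4}\le\mu_l\le\nu^{-1/4}$. In both cases $l$ is bounded and a fixed power of $N$ is saved.\done

\head{Proof of Lemma 5.3.} Put $\tau=\P[H=0]$ and $z=\min(\sqrt m,r)\ge(k\Lambda)^{150}$. The value of $h$ depends only on the multiset of the $rk$ entries, and there are at most $\binom{rk+|I|}{rk}$ such multisets from $I$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{tau}
1/\tau\le\min\big\{e^{Ck\Lambda^2z},\ (C\Lambda\sqrt m/z)^{rk}\big\}.
\end{equation}

Let ${\cal G}$ be the additive group generated by the differences $\theta_a-\theta_b$. Let ${\cal G}_0$ be the subgroup of its elements that are logarithms of rationals. If $H+D=0$ then $H\in{\cal G}_0$, so ${\cal G}_0$ has rank $d$ with $1\le d<k$. Choose $d$ primes whose exponents in $e^g$ determine $g\in{\cal G}_0$.

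By Legendre's formula, the exponent of a prime $q$ in $y!$ is $y/(q-1)+O(\Lambda)$ for $y\le n$. Its exponent in $e^H$ is thus a sum of $r$ independent symmetric terms of size $O(k\Lambda)$. By Hoeffding's inequality and \eqref{tau}, outside an event of probability $o(\tau)$ all $d$ exponents have modulus at most $Q=(k\Lambda)^3\sqrt{rz}$. Also $\P[H=g,D=-g]\le\P[H=D=0]$ for every $g$, by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{reduce}
\P[H+D=0]\le o(\tau)+(3Q)^d\,\P[H=D=0].
\end{equation}

Call a table {\it good} if one can select a pair of entries in each of at least $r/10$ rows so that the absolute differences within these pairs are nonzero and no value occurs more than $\lceil rz^{-0.8}\rceil$ times. If a table is not good, a maximal selection produces a set of at most $z^{0.8}$ values that contains all nonzero absolute differences in at least $0.9r$ rows. A row is determined by $k-1$ signed differences. So \eqref{llt} gives
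\begin{equation*}
\P[\bX\text{ not good}]\le(N+1)^{z^{0.8}}2^r\,(Cz^{0.8}/\sqrt m)^{0.9(k-1)r}.
\end{equation*}
Since $1.8(k-1)\ge k$, \eqref{tau} shows that the square of this probability is at most $\tau(C\Lambda z^{-0.2})^{rk}\le\tau e^{-r}$.

Condition on $\cO$, with $\bX$ good, and generate $\bX$ by permuting each row at random. Choose $d$ differences $\theta_a-\theta_b$ that are linearly independent over the rationals, and allot $\lfloor r/(10k)\rfloor$ selected rows to each. Except with probability $ke^{-cr/k^3}$, each group contains at least $r/(30k^3)$ rows whose selected pair lands in its cells $\{a,b\}$. Condition on everything except the order within those pairs. The event $D=0$ then prescribes the values of $d$ independent sums of the form $\sum\pm v_i$.

Hal\'asz (1977) proved that for positive $v_1,\dots,v_l$ and independent fair signs, such a sum takes any given value with probability at most $Cl^{-5/2}\#\{(i,j):v_i=v_j\}$. Here this is at most $Ck^5r^{-1/2}z^{-0.8}$. Finally, $\P[H=D=0]$ is the squared $\ell^2$ norm of the law of $(h(\bX),\ell(\bX))$. Splitting that law into its good and remaining parts gives
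\begin{equation*}
\P[H=D=0]\le2\tau\big[(Ck^5r^{-1/2}z^{-0.8})^d+ke^{-cr/k^3}+e^{-r}\big].
\end{equation*}
Insert this in \eqref{reduce}, and use $k^8\Lambda^3z^{-0.3}\to0$ and $(3Q)^d\le N^{2k}$.\done

\vskip10pt
\centerline{\bf Appendix 2}

\head{Proof of Lemma 5.2.} We cut the table into blocks and require each block to look typical. If some bounded test function increases the exponential sum of one block even slightly, its tensor power gives (b). If none does, the complex measure defining the sum must resemble a positive Gaussian measure, and this gives (a).

\head{Step 1: blocks and test functions.} Under (R), a {\it unit} $\xi$ is a row of $\bX$ conditioned to lie in $I^k$, and we put $q=k$. Under (C) it suffices to treat one row, keeping the same $N$, since we can then take products of $w$ and of each $F$ over the rows. In this case a unit is one of the variables $\xi_j$ in \eqref{pois}, for $\bp=\bu$, conditioned to lie in $I$, and we put $q=1$. Expectations now refer to independent units.

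Let $h_0(\xi)$ be minus the sum of the log-factorials of the $q$ entries of $\xi$. Fix $t$, and for $\gamma\in\mathbb C^q$ define
\begin{equation*}
e_\gamma(\xi)=e^{i\gamma\cdot(\xi-m\one)/\sqrt m},\qquad
\mu(\gamma)=\E e_\gamma(\xi),\qquad
\varphi_0(\gamma)=\E[e^{ith_0(\xi)}e_\gamma(\xi)].
\end{equation*}
In each coordinate of $\gamma$ the frequencies are bounded by $\Lambda$. Adding to $\gamma$ an element of $2\pi\sqrt m\,\mathbb Z$ under (C), or of $2\pi\sqrt m\,\mathbb Z^k+\mathbb R\one$ under (R), multiplies $e_\gamma$ by a constant of modulus 1. For real $\gamma$ let $\|\gamma\|$ be the distance to this group of periods, and call $\gamma$ {\it reduced} if $|\gamma|=\|\gamma\|$. Under (R), reduced vectors have sum zero. Stirling's formula (see \eqref{llt}) and Poisson summation give, for reduced $\gamma$,
\begin{equation}\label{gauss}
\mu(\gamma)=e^{-|\gamma|^2}+O(m^{-1/4}).
\end{equation}
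Likewise, the projection of $(\xi-m\one)/\sqrt m$ on a reduced unit vector has mean $o(1)$, second moment $2+o(1)$, and bounded third absolute moment. Under (R) the mean is exactly zero.

Set
\begin{equation*}
\delta=(q\Lambda)^{-5},\qquad L=\lceil(q\Lambda)^{12}\rceil,\qquad\eta=L^{-4}.
\end{equation*}
Divide the units into $K$ blocks of length $L$, with $L'<L$ left over. In both cases $K\ge L^{11}$. On a block define
\begin{equation*}
\psi_\gamma=\frac12\Big[\frac1L\sum_{j=1}^Le_\gamma(\xi_j)-\mu(\gamma)\Big],\qquad
\cT=\Big\{\sup_{\gamma\in\mathbb R^q}|\psi_\gamma|\le\delta\Big\}.
\end{equation*}
Hoeffding's inequality on a grid gives $\P[\cT^c]\le N^{Cq}e^{-c(q\Lambda)^2}$. Let $w_0$ be the indicator that all entries lie in $I$ and all $K$ blocks lie in $\cT$. Let $w$ be the average of $w_0$ over orbits. Then $\E[1-w(\bX)]$ is negligible; under (C) this uses \eqref{pois}.

For $\beta=(\beta_1,\dots,\beta_L)$ write $e_\beta=\prod e_{\beta_j}(\xi_j)$. For a function $b$ on a block and real $\tau$, put
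\begin{equation*}
\nu_\tau(b)=\E\Big[b\prod_{j=1}^Le^{ith_0(\xi_j)}e_{-i\tau\one}(\xi_j)\Big].
\end{equation*}
Under (R) only $\tau=0$ is used. With suprema over real parameters, define
\begin{gather*}
a(\tau)=\sup|\nu_\tau(1_\cT e_\beta)|,\quad
a_1=\sup|\nu_\tau(1_{\cT^c}e_\beta)|,\quad
a_2=\sup|\nu_\tau(\psi_\gamma e_\beta)|,\\
\Psi(\tau)=\max\{a+a_1,\ (1-\delta)a+a_2\}.
\end{gather*}
Thus $\Psi$ is the supremum of $|\nu_\tau(b)|$ over the functions
\begin{equation*}
1_\cT e_\beta+\omega1_{\cT^c}e_{\beta'}\qquad\text{and}\qquad
(1-\delta)1_\cT e_\beta+\omega\psi_\gamma e_{\beta'},\qquad|\omega|=1,
\end{equation*}
all of which have modulus at most 1. Restrict each real parameter to a grid of mesh $1/N$ in one period. By \eqref{bern}, this yields a family $\cB$, independent of $t$ and $\tau$, with
\begin{equation}\label{net}
|\cB|\le N^{CqL},\qquad\max_{b\in\cB}|\nu_\tau(b)|\ge(1-\eta/8)\Psi(\tau).
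\end{equation}
We shall have $|\cF|\le N^{CqL}$ and $\zeta=e^{-\eta K/2}$, so $\zeta^2|\cF|$ will be negligible.

Suppose that $a(\tau)\ge(1-\eta)\Psi(\tau)$. Then $a_1\le\eta\Psi$ and $a_2\le2\delta\Psi$. Let $z_0=\alpha_0-i\tau\one$ maximize $|\varphi_0|$ over real $\alpha_0$. Then $|\varphi_0(z_0)|^L=\sup|\nu_\tau(e_\beta)|$ lies between $a-a_1$ and $a+a_1$. Hence
\begin{equation}\label{mass}
(1-2\eta)\Psi\le|\varphi_0(z_0)|^L\le\Psi,\qquad a_1\le2\eta|\varphi_0(z_0)|^L .
\end{equation}
For $\beta=(\alpha_0,\dots,\alpha_0)$ we have $2\nu_\tau(\psi_\gamma e_\beta)=\varphi_0(z_0)^{L-1}[\varphi_0(z_0+\gamma)-\mu(\gamma)\varphi_0(z_0)]$. Therefore
\begin{equation}\label{close}
\Big|\frac{\varphi_0(z_0+\gamma)}{\varphi_0(z_0)}-\mu(\gamma)\Big|\le5\delta\qquad\text{for all real }\gamma .
\end{equation}

\head{Step 2: case (R).} Let $\cF$ consist of the functions $b^{\otimes K}\otimes e_\gamma^{\otimes L'}$, with $b\in\cB$ and $\gamma$ on the grid, extended by zero to tables with an entry outside $I$. If $a\le(1-\eta)\Psi$, then (b) follows from \eqref{net} and the independence of the rows. So assume that \eqref{mass} and \eqref{close} hold, with $z_0=\alpha_0$.

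Since $\varphi_0$ is symmetric, the vector $\alpha_0'$ obtained by transposing two coordinates of $\alpha_0$ also maximizes $|\varphi_0|$. By \eqref{close} and \eqref{gauss}, $\|\alpha_0'-\alpha_0\|=O(\sqrt\delta)$. Because $k\ge3$, the vector $\alpha_0'-\alpha_0$ has a zero coordinate. It follows that any two coordinates of $\alpha_0$ agree to within $O(\sqrt\delta)$ modulo $2\pi\sqrt m$. We may thus take $|\alpha_0|=O(\sqrt{k\delta})$, and then
\begin{equation*}
\varphi(\gamma):=\varphi_0(\gamma)/\varphi_0(0)=\mu(\gamma)+O(\sqrt{k\delta}).
\end{equation*}

Let $\gamma$ be reduced and put $v=\min(1,|\gamma|^2)$. By symmetry, $\varphi-\mu$ vanishes to second order at 0 along the line through $\gamma$. So \eqref{bern} gives $\varphi(\gamma)-\mu(\gamma)=O(\sqrt{k\delta}\,k\Lambda^2v)=o(v)$. Hence
\begin{equation*}
|\varphi(\gamma)|\le1-cv,\qquad|1-\varphi(\gamma)|\le Cv .
\end{equation*}
In particular, $|\varphi_0(0)|=|\varphi_0(z_0)|$.

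Up to a constant factor, $W(t,\gamma/\sqrt m)$ equals $[\varphi(\gamma)^L-E(\gamma)]^K\varphi(\gamma)^{L'}$. Here $E(\gamma)$ is the average of $\nu_0(1_{\cT^c}e_\beta)/\varphi_0(0)^L$ when the $\beta_j$ are independent random permutations of $\gamma$. By \eqref{mass}, $|E|\le2\eta$. By symmetry and \eqref{bern}, $E(\gamma)-E(0)=O(\eta L^2k\Lambda^2v)=o(v)$. Also $E(0)(\varphi^L-1)=O(\eta Lv)$. Consequently
\begin{equation*}
|\varphi(\gamma)^L-E(\gamma)|\le|\varphi(\gamma)|^L|1-E(0)|+o(v)\le|1-E(0)|,
\end{equation*}
which proves (a).

\head{Step 3: case (C), the comparison family.} The units are now linked by their total. Write $\langle F\rangle=\E[F\prod_{j\le k}e^{ith_0(\xi_j)}1_{\sum\xi_j=n}]$. For functions supported on $I^k$, this is the expectation in Lemma 5.2 up to a common nonzero factor.

Every point of $I$ has probability at least $e^{-C\Lambda^2}$, and the supremum of a trigonometric polynomial bounds its coefficients. So $\Psi(\tau)^{1/L}\ge e^{|\tau|\Lambda/2-C\Lambda^2}$, while $\Psi(0)\le1$. Thus $\Psi$ attains its minimum $\Psi_*\in(0,1]$ at some $\tau_*=O(\Lambda)$. We construct $\cF$, independent of $t$, such that
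\begin{equation}\label{lower}
\max_{F\in\cF}|\langle F\rangle|\ge\Psi_*^Ke^{-\eta K/3}.
\end{equation}

Let $J=\lfloor\sqrt K\rfloor$ and $K'=\lfloor K/J\rfloor$. On a group of $J$ blocks consider the functions $b^{\otimes J}1_{\sum\xi_j=JLm+d}$, where $b\in\cB$ and $d$ runs over the possible offsets, of which there are at most $N$. Let $c(b,d)$ be the expectation of such a function times $\prod e^{ith_0(\xi_j)}$. Then $|c(b,d)|\le1$ and $\sum_dc(b,d)e^{\tau d/\sqrt m}=\nu_\tau(b)^J$. By \eqref{net}, for every real $\tau$,
\begin{equation*}
\max_{b,d}\{\log|c(b,d)|+\tau d/\sqrt m\}\ge Y:=J\log[(1-\eta/8)\Psi_*]-\Lambda .
\end{equation*}
Consider the affine functions active at a minimum of the left side. They provide pairs $(b_1,d_1)$, $(b_2,d_2)$ and weights $\lambda_1,\lambda_2\ge0$ with sum 1 such that
\begin{equation*}
\lambda_1d_1+\lambda_2d_2=0,\qquad\lambda_1\log|c(b_1,d_1)|+\lambda_2\log|c(b_2,d_2)|\ge Y .
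\end{equation*}

Use the $i$th function on $K_i=\lfloor\lambda_iK'\rfloor$ groups. Fewer than $2JL$ cells remain, and the row total is $n$ if their total offset is $\sum_i(\lambda_iK'-K_i)d_i$. The required offset per remaining cell is a convex combination of $d_1/(JL)$, $d_2/(JL)$ and 0, so it can be realized with entries in $I$. Fix one such configuration for each length and total, and use its indicator on the remaining cells. The product $F$ of all these functions satisfies
\begin{equation*}
|\langle F\rangle|\ge\exp(K'Y-CJL\Lambda^2)\ge\Psi_*^K\exp(-\eta K/7-C\sqrt KL\Lambda^2).
\end{equation*}
Since $K\ge L^{11}$, this proves \eqref{lower}. The family $\cF$ of all such products has at most $|\cB|^2N^4$ members.

For every complex $z$, Fourier inversion gives
\begin{equation}\label{inv}
\langle w_0e_\beta\rangle=\frac1{2\pi\sqrt m}\int_{-\pi\sqrt m}^{\pi\sqrt m}
\E\Big[w_0\prod_{j=1}^ke^{ith_0(\xi_j)}e_{z+\alpha+\beta_j}(\xi_j)\Big]d\alpha .
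\end{equation}
Thus $|\langle w_0e_\beta\rangle|\le a(\tau)^Ke^{CL\Lambda^2}$ whenever $|\tau-\tau_*|\le1$. If $a(\tau)\le(1-\eta)\Psi_*$ for one such $\tau$, then (b) follows from \eqref{lower}. We assume from now on that
\begin{equation}\label{large}
a(\tau)>(1-\eta)\Psi_*\qquad\text{for all }|\tau-\tau_*|\le1,
\end{equation}
and prove (a).

\head{Step 4: case (C), the saddle point.} Now \eqref{mass} and \eqref{close} hold at $\tau_*$. Put $\varphi(\gamma)=\varphi_0(z_0+\gamma)/\varphi_0(z_0)$. By \eqref{close} and \eqref{bern}, the derivatives of $\varphi-\mu$ of order at most 3 are $o(1)$ for $|{\rm Im}\,\gamma|\le1/\Lambda$. For small $\gamma$ in this strip it follows that
\begin{equation*}
(\log\varphi)''(\gamma)=-2+O(|\gamma|)+o(1).
\end{equation*}
Since $|\varphi|$ has its real maximum at 0, we have $\varphi'(0)=i\sigma$ with $\sigma$ real. Together with \eqref{gauss}, these facts give $|\varphi(x)|\le\exp(-c\min(1,\|x\|^2))$ for real $x$.

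After division by $\varphi_0(z_0)^L$, a block contributes to \eqref{inv} a factor of the form
\begin{equation*}
\Phi(\gamma)=\prod_{j=1}^L\varphi(\gamma_j)-E(\gamma),
\end{equation*}
where $\gamma_j=z-z_0+\alpha+\beta_j$, the function $E$ is symmetric, and $|E|\le2\eta$ on $\mathbb R^L$. By \eqref{bern}, the partial derivatives of $E$ of order $l\le2$ are $O(\eta\Lambda^l)$ when all $|{\rm Im}\,\gamma_j|\le1/(L\Lambda)$.

Apply \eqref{large} with $\tau=\tau_*+y$ and $y=\pm\sqrt\eta$. It gives $\sup_x|\varphi(x-iy)|\ge1-C\eta$. For $|x|\le c$ we have $\log|\varphi(x-iy)|\le\sigma y+2y^2$, and for other reduced $x$ the modulus is bounded away from 1. Hence $\sigma=O(\sqrt\eta)$.

For $\gamma\in\mathbb C^k$, let $Q(\gamma)$ be the product of the $K$ factors $\Phi$ and the $L'$ factors $\varphi$. For $z=O(\sqrt\eta)$,
\begin{equation*}
\frac1k\frac d{dz}\log Q(z\one)=i\sigma-(2+o(1))z+O(\eta\Lambda).
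\end{equation*}
By Rouch\'e's theorem this vanishes at some $z_1=O(\sqrt\eta)$. Put $f(\gamma)=Q(z_1\one+\gamma)/Q(z_1\one)$. By \eqref{inv}, $\langle w_0e_\beta\rangle$ is a constant multiple of
\begin{equation*}
G(\beta)=\int_{-\pi\sqrt m}^{\pi\sqrt m}f(\beta+\alpha\one)\,d\alpha .
\end{equation*}

Regard the leftover cells as one more block, and normalize each block factor of $f$ to equal 1 at 0. For real vectors write $\|\gamma\|^2=\sum\|\gamma_j\|^2$, and let $\gamma^{(i)}$ be the part of $\gamma$ in block $i$. We record three facts for real arguments.
\vskip2pt

\nid(F1) For $|\gamma^{(i)}|\le c$, the Hessian of the logarithm of the $i$th factor is $-2$ times the identity, up to an error $O(|\gamma^{(i)}|)+o(1)$ in operator norm. Indeed, $E$ contributes only $O(\eta L\Lambda^2)$.
\vskip2pt

\nid(F2) For $|\alpha|\le c/\sqrt L$, the gradient of $\log f$ at $\alpha\one$ takes one value on the cells of full blocks and another on the leftover cells, and these differ by $O(\eta\Lambda)$. So the derivative along any $\beta$ with $\sum\beta_j=0$ is $o(|\beta|)$. At $\alpha=0$ the components sum to zero, so the gradient has $\ell^1$ norm $O(\eta L\Lambda)=o(1)$.
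\vskip2pt

\nid(F3) With $\Omega(\gamma)=\sum_i\min(1,\|\gamma^{(i)}\|^2)$, we have $|f(\gamma)|\le\exp(o(1)-c\,\Omega(\gamma))$, and likewise for the product over any subset of the blocks. For blocks with $\|\gamma^{(i)}\|\le c$ this follows from (F1) and (F2). For the others it follows from the bound on $|\varphi|$, since the shift by $z_1$ changes $\Phi$ by $O(L\Lambda\sqrt\eta)=o(1)$.

\head{Step 5: case (C), proof of (a).} We must show that the average of $G$ over the permutations of $\beta$ has modulus at most $|G(0)|$. Call $|\alpha|\le\Lambda^2/\sqrt k$ the {\it window}. For reduced $\alpha$ the triangle inequality gives
\begin{equation*}
\Omega(\beta+\alpha\one)\ge\tfrac12K\min(1,L\alpha^2)-\Omega(\beta).
\end{equation*}
So if $\Omega(\beta)\le\Lambda^2$, then by (F3) the integrand of $G(\beta)$ and its first two derivatives in $\beta$ are negligible outside the window. Inside the window $f(\alpha\one)=\exp(-(1+o(1))k\alpha^2)$. Hence both $G(0)$ and $\int|f(\alpha\one)|d\alpha$ equal $(1+o(1))\sqrt{\pi/k}$.

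Adding periods or a multiple of $\one$ to $\beta$ does not change the modulus of the average. Let $c_0$ be a sufficiently small constant.

Suppose first that $\min_\alpha\|\beta+\alpha\one\|\le c_0$. We may then assume that $\sum\beta_j=0$ and $|\beta|\le c_0$. By (F1) and (F2), for $0\le y\le1$ and $\alpha$ in the window,
\begin{equation*}
\partial_y^2f(y\beta+\alpha\one)=(-2+O(c_0)+o(1))\,|\beta|^2f(\alpha\one).
\end{equation*}
The linear term in the Taylor expansion of $G$ at 0 averages to zero over permutations. The average of $G$ is therefore $G(0)[1-(1+O(c_0)+o(1))|\beta|^2]$, whose modulus is at most $|G(0)|$.

Suppose next that $\min_\alpha\|\beta+\alpha\one\|>c_0$, a condition invariant under permutations. We show that $|G(\beta)|<|G(0)|$. By (F3), $\sup_\alpha|f(\beta+\alpha\one)|\le e^{-cc_0^2}+o(1)$. Translate $\beta$ so that $\Omega(\beta+\alpha\one)$ is least at $\alpha=0$. If $\Omega(\beta)>\Lambda^2$, then $G(\beta)$ is negligible.

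Otherwise only the window matters, and at most $\Lambda^4$ blocks have $\|\beta^{(i)}\|>1/\Lambda$. The product of their factors varies by $O(\Lambda^7L/\sqrt k)=o(1)$ over the window. By (F1), the log-modulus of the product of the other factors has second derivative $-(2+o(1))k$ in $\alpha$. The integral of that modulus over the window is thus at most $(1+o(1))\sqrt{\pi/k}$ times its maximum, which is bounded by (F3). Altogether,
\begin{equation*}
|G(\beta)|\le\big(e^{-cc_0^2}+o(1)\big)\sqrt{\pi/k}<|G(0)| .
\end{equation*}
This proves (a) and completes the proof of Lemma 5.2.\done

\vskip10pt
\centerline{\bf References}
\def\new{\vskip.2cm\hangindent=1.5pc\noindent}

\new [A] Arikan, E. (1996). An inequality on guessing and its application to sequential decoding. {\it IEEE Trans. Inform. Theory} {\bf 42} 99--105.

\new [B] Boas, R. P. (1954). {\it Entire Functions}. Academic Press, New York.

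\new [H] Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. {\it Period. Math. Hungar.} {\bf 8} 197--211.

\new [LW] Lifshits, M. and M. Weber (2009). Sampling the Lindel\"of hypothesis with the Cauchy random walk. {\it Proc. London Math. Soc.} {\bf 98} 241--270.

\new [Mas] Massey, J. L. (1994). Guessing and entropy. {\it Proc. IEEE Int. Symp. Inform. Theory}, 204.

\new [Mat] Mateev, P. (1978). On the entropy of the multinomial distribution. {\it Theory Probab. Appl.} {\bf 23} 188--190.

\new [Mo] Montgomery, H. L. (1994). {\it Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis}. Amer. Math. Soc., Providence.

\new [P] Perlman, M. D. (2024). Pure significance tests for multinomial and binomial distributions: the uniform alternative. arXiv:2404.13248.

\new [R] Resin, J. (2023). A simple algorithm for exact multinomial tests. {\it J. Comput. Graph. Statist.} {\bf 32} 539--550.

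\new [SS] Sackrowitz, H. and E. Samuel-Cahn (1999). $P$ values as random variables: expected $P$ values. {\it Amer. Statistician} {\bf 53} 326--331.

\new [SO] Shepp, L. A. and I. Olkin (1981). Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution. In {\it Contributions to Probability}, 201--206. Academic Press, New York.

\new [T] Titchmarsh, E. C. (1986). {\it The Theory of the Riemann Zeta-Function (2nd ed.)}. Oxford University Press.

\new [W] Wang, H. (2026). The sharp R\'enyi and Tsallis threshold in the Shepp--Olkin concavity problem. arXiv:2609.27433.

\end{document}
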